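\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\prob{{\mathbb P}}
\def\pe{\prob_{\rm err}}
\def\rt{\textup{\o}}
\def\cX{\mathcal{X}}
\def\cM{\mathcal{M}}

\title{A short proof of subexponential convergence\\ for information aggregation on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leaves of a $k$-ary tree of depth $t$ hold independent noisy
observations of a hidden bit. Every node passes one message to its
parent, and the root guesses the bit. The main theorem of Kanoria and
Montanari (2011) says that, if the messages are binary, no choice of
decision rules brings the error probability below
$\exp\{-C((k+1)/2)^t\}$.

We give a short, self-contained proof with an explicit constant. It
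rests on one inequality about a single node, proved by a hybrid
argument. The inequality holds for every decision rule, so no theory of
optimal rules is needed. A second short argument gives subexponential
decay for every finite alphabet and arbitrary rules.
\end{abstract}

\section{Introduction}

Suppose that $n$ conditionally independent observations of a bit $s$ are
scattered over a network, and must be summarized through finite messages
on their way to a root $\rt$, which outputs a guess $\sigma_\rt$. On a
star, and more generally on a tree of bounded depth, the error
probability can be made exponentially small in $n$ \cite{TTWheight}. On
a line it cannot \cite{TTWtandem}.

Kanoria and Montanari \cite{KM} studied an intermediate network: the
$k$-ary tree of depth $t$, with observations at its $n=k^t$ leaves.
Their main result \cite[Theorem 3.1]{KM} is that, with binary messages
and any decision rules,
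\begin{align}
\prob(\sigma_\rt\neq s)\ge
\exp\Big\{-C\Big(\frac{k+1}{2}\Big)^t\Big\}\, ,
\label{eq:KM}
\end{align}
where $C$ depends on neither $k$ nor $t$.

Their proof bounds, level by level, the product of the two error
exponents of a node. Before this can be done, the protocol has to be
brought into a special form:

\noindent{\bf $(1)$}~Tsitsiklis' compactness and extreme point results
for quantizers \cite{Tsitsiklis} provide an optimal protocol made of
monotone deterministic likelihood ratio tests.

\noindent{\bf $(2)$}~Constant and uninformative messages are eliminated.

\noindent{\bf $(3)$}~Subtrees are replaced by copies of their siblings
until the two types of error order the siblings in opposite ways.

Later work on these trees \cite{ZhangLearning,ZhangNonbinary} quotes
Eq.~\eqref{eq:KM} and analyzes particular rules. We know of no other
proof of the general bound. This suggests a question:
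\begin{quote}
\emph{Is there a quantity whose growth can be bounded at every node,
whatever rule that node uses?}
\end{quote}

There is one. We replace the two error exponents by the two
\emph{max-divergences} between the laws of a message under $s=0$ and
$s=1$. We then switch the children of a node, one at a time, from their
law under $s=0$ to their law under $s=1$, and watch the law of the
output. Steps $(1)$--$(3)$ all disappear, and no outside result is used.
We obtain the following.
\begin{enumerate}
\item For binary messages, we prove Eq.~\eqref{eq:KM} in the full
generality in which it is stated in \cite{KM}. This is the main purpose
of the paper.
\item For any finite alphabet and arbitrary rules, we prove a lower
bound $\exp\{-O(n^\rho)\}$ with $\rho<1$. For non-binary alphabets,
\cite{KM} obtains such a bound when all internal nodes use the same rule
and three irreducibility assumptions hold, and leaves the general case
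open.
\end{enumerate}

Several ingredients are borrowed. The idea of bounding a product of two
exponents, by sorting the children and splitting the sorted list at a
pivotal child, is due to Kanoria and Montanari. Changing distributions
one coordinate at a time is the hybrid argument of cryptography
\cite{GM}. Max-divergence and its composition rule,
Eq.~\eqref{eq:comp} below, are standard in differential privacy
\cite{DR}. What we add in the binary case is the observation that these
tools locate a pivotal child for an arbitrary rule. Limits of finite
alphabets in the different model of broadcasting on trees are proved in
\cite{JKLM}.

Section \ref{sec:Model} sets up the notation. Section \ref{sec:Binary}
contains the whole proof of Eq.~\eqref{eq:KM}. Section
\ref{sec:General}, on which that proof does not depend, deals with
larger alphabets.

\section{Model Definition}
\label{sec:Model}

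We use the model of \cite{KM}. The leaves of the tree are at level $0$,
the root is at level $t$, and every non-leaf node has $k$ children. The
state $s\in\{0,1\}$ has prior $(\pi_0,\pi_1)$, with
$\pi_*\equiv\min(\pi_0,\pi_1)>0$. Given $s$, the leaves receive
independent signals with law $p_s$, where $p_0$ and $p_1$ are strictly
positive distributions on a finite set $\cX$. Put
\begin{align*}
L\equiv\max_{x\in\cX}\Big|\log_2\frac{p_1(x)}{p_0(x)}\Big|\, .
\end{align*}

Node $i$ computes a message $\sigma_i$ in a finite alphabet $\cM$, from
its signal if it is a leaf, and from the messages of its children
otherwise. The message of the root lies in $\{0,1\}$, and
$\pe\equiv\prob(\sigma_\rt\neq s)$. The rules may differ from node to
node and may use independent random coins. (Shared coins are covered by
conditioning on them.) Thus the inputs of any node are independent given
$s$.

For distributions $P,R$ on a finite set, the \emph{max-divergence}
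$D(R\|P)$ is the least $a\ge0$ such that $R(\mu)\le2^aP(\mu)$ for all
$\mu$. Suppose a rule, possibly randomized, is applied to independent
inputs. Let its output have law $P$ when the inputs have laws
$P_1,\dots,P_k$, and law $R$ when they have laws $R_1,\dots,R_k$. Then
\begin{align}
D(R\|P)\le\sum_{j=1}^k D(R_j\|P_j)\, .
\label{eq:comp}
\end{align}
Indeed, multiply the inequalities
$R_j(\mu_j)\le2^{D(R_j\|P_j)}P_j(\mu_j)$, weight by the probability that
the input $(\mu_1,\dots,\mu_k)$ produces a given output, and sum over
inputs.

Let $P_i$ and $Q_i$ be the laws of $\sigma_i$ given $s=0$ and $s=1$
respectively, and define
\begin{align*}
a_i\equiv D(Q_i\|P_i)\, ,\qquad b_i\equiv D(P_i\|Q_i)\, .
\end{align*}
Applying Eq.~\eqref{eq:comp} at the leaves, and then level by level,
gives
\begin{align}
a_i,\,b_i\le Lk^\tau\quad\text{for $i$ at level $\tau$.}
\label{eq:trivial}
\end{align}

\section{Binary messages}
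\label{sec:Binary}

Throughout this section $\cM=\{0,1\}$ and $\gamma\equiv(k+1)/2$. For odd
$k$ and sufficiently accurate binary signals, majority voting has error
probability $\exp\{-\Theta(\gamma^t)\}$ \cite{KM,ZhangLearning}. The
theorem of Kanoria and Montanari gives the matching lower bound.

\begin{theorem}
\label{thm:binary}
For all $k,t\ge1$ and all decision rules,
\begin{align*}
\pe\ge\pi_*\,2^{-(L+8)\gamma^t}\, .
\end{align*}
\end{theorem}

Since $\gamma^t\ge1$, Eq.~\eqref{eq:KM} follows with
$C=(L+8)\ln2+\ln(1/\pi_*)$.

\subsection{Proof of Theorem \ref{thm:binary}}

Each of $a_i$ and $b_i$ can grow by a factor $k$ in one level. The next
lemma shows that a binary message cannot achieve this for both at once.
The shift by $8$ serves only to absorb a loss of one bit in its proof.

\begin{lemma}
\label{lemma:key}
If $k\ge2$, every non-leaf node $i$ has a child $j$ such that
\begin{align*}
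(a_i+8)(b_i+8)\le\gamma^2\,(a_j+8)(b_j+8)\, .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
For $k\ge2$, follow the lemma from the root down to a leaf, and use
Eq.~\eqref{eq:trivial} there, to get
\begin{align*}
(a_\rt+8)(b_\rt+8)\le(L+8)^2\gamma^{2t}\, .
\end{align*}
For $k=1$ this is immediate from Eq.~\eqref{eq:trivial}. Hence one of
$a_\rt,b_\rt$ is at most $(L+8)\gamma^t$. By symmetry, say it is
$a_\rt$. Since $P_\rt(1)\ge2^{-a_\rt}Q_\rt(1)$,
\begin{align*}
\pe\ge\pi_*\big(P_\rt(1)+Q_\rt(0)\big)\ge\pi_*\,2^{-a_\rt}\, ,
\end{align*}
as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:key}]
Drop the subscript $i$, and number the children so that
$a_1\le\dots\le a_k$. The values $a,b$ do not depend on the names of the
two output symbols, so we may assume $Q(1)\ge P(1)$. Then only the
symbol $1$ needs to be checked to bound $a$, and only the symbol $0$ to
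bound $b$.

Let $R_r$ be the law of the output when the first $r$ inputs are drawn
from $Q_1,\dots,Q_r$ and the others from $P_{r+1},\dots,P_k$, all
independently. Thus $R_0=P$ and $R_k=Q$. Take the least $r\ge1$ with
\begin{align*}
R_r(1)\ge Q(1)/2\, .
\end{align*}
Then also $R_{r-1}(0)\ge P(0)/2$, because either $r=1$ and $R_{r-1}=P$,
or $R_{r-1}(1)<1/2$. By Eq.~\eqref{eq:comp},
\begin{align*}
Q(1)&\le2R_r(1)\le2^{1+a_1+\dots+a_r}\,P(1)\, ,\\
P(0)&\le2R_{r-1}(0)\le2^{1+b_r+\dots+b_k}\,Q(0)\, .
\end{align*}
Choose $j\in\{r,\dots,k\}$ with the largest $b_j$. As
$a_1,\dots,a_r\le a_j$, we get
\begin{align}
a\le1+r\,a_j\, ,\qquad b\le1+(k+1-r)\,b_j\, .
\label{eq:split}
\end{align}

For $z\ge0$ and an integer $q\ge1$ we have
$9+qz\le\max(q,\frac98)\,(z+8)$. So Eq.~\eqref{eq:split} gives
\begin{align*}
\frac{(a+8)(b+8)}{(a_j+8)(b_j+8)}
\le\max\big(r,\tfrac98\big)\max\big(k+1-r,\tfrac98\big)\, .
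\end{align*}
If $1<r<k$, the right side is $r(k+1-r)\le\gamma^2$. Otherwise it is
$9k/8=\gamma^2-(2k-1)(k-2)/8\le\gamma^2$.
\end{proof}

\begin{remark}
Kanoria and Montanari also ask what happens when every node receives a
signal. For binary messages and $k\ge2$, the same proof applies. Draw
the node's own signal from $p_0$ in $R_0$, and from $p_1$ in
$R_1,\dots,R_k$. The additive term $1$ in Eq.~\eqref{eq:split} becomes
$1+L$, so the shift $8$ becomes $8(1+L)$. Theorem \ref{thm:binary} then
holds with $9L+8$ in place of $L+8$.
\end{remark}

\section{Arbitrary rules with non-binary messages}
\label{sec:General}

We return to signals at the leaves only, and allow any alphabet size
$m\equiv|\cM|\ge2$. Put $\ell\equiv\log_2m$.

\begin{theorem}
\label{thm:general}
For all $k\ge2$, $t\ge1$ and all decision rules,
\begin{align*}
\pe\ge\pi_*\,2^{-\sqrt{2k}\,(\ell+L)\,n^\rho}\, ,
\qquad\rho\equiv1-\frac{1}{60\,m^2\ln k}\, .
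\end{align*}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:general}}

By conditioning on the coins, we may assume that all rules are
deterministic. Say that node $i$ \emph{reaches} $(\alpha,\beta)$ if some
message $\mu$, called a witness, satisfies
\begin{align*}
P_i(\mu)\ge2^{-\alpha}\quad\text{and}\quad Q_i(\mu)\ge2^{-\beta}\, .
\end{align*}
If the children of a node reach
$(\alpha_1,\beta_1),\dots,(\alpha_k,\beta_k)$, the node reaches the sum
of these pairs: apply its rule to their witnesses. Define
\begin{align*}
\kappa\equiv k\Big(1-\frac1{30m^2}\Big)\in[1,k]\, ,
\qquad A\equiv2k(\ell+L)^2\, .
\end{align*}

\begin{lemma}
\label{lemma:reach}
A node at level $\tau$ reaches every $(\alpha,\beta)$ with
$\alpha,\beta\ge\ell$ and $\alpha\beta\ge A(k\kappa)^\tau$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The root reaches $(z,z)$ for
\begin{align*}
z=\sqrt A\,(k\kappa)^{t/2}\le\sqrt A\,n\,e^{-t/(60m^2)}
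=\sqrt A\,n^\rho\, .
\end{align*}
The witness is the wrong decision for one of the two values of $s$, so
$\pe\ge\pi_*2^{-z}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:reach}]
The most likely message under one hypothesis has probability at least
$2^{-\ell}$. By Eq.~\eqref{eq:trivial}, its probability under the other
is at least $2^{-\ell-Lk^\tau}$. So the claim holds whenever
$\max(\alpha,\beta)\ge(\ell+L)k^\tau$. By the choice of $A$, this covers
the case $\tau=0$ and the case $\min(\alpha,\beta)\le2k\ell$.

In the remaining case we use induction on $\tau$. Put $\alpha'=\alpha/k$
and $\beta'=\beta/\kappa$. Both exceed $2\ell$, so every child reaches
$(\theta\alpha',\beta'/\theta)$ for every $\theta\in[1/2,2]$.

Take two children, and let $h=1/(4m^2)$. For the first child, two of the
$m+1$ values $\theta=1,1+h,\dots,1+mh$ share a witness. Call the smaller
one $1+u$. The shared witness shows that this child reaches
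\begin{align*}
\big((1+u)\alpha',\ \beta'/(1+u+h)\big)\, .
\end{align*}
The second child reaches $\big((1-u)\alpha',\ \beta'/(1-u)\big)$. The
sum of these pairs is $(2\alpha',c\beta')$, where, using
$u(u+h)\le m^2h^2=h/4$ and $h\le1/16$,
\begin{align*}
c=\frac{2+h}{1+h-u(u+h)}\le\frac{2+h}{1+3h/4}\le2-\frac{2h}{5}\, .
\end{align*}

Now form $\lfloor k/2\rfloor\ge k/3$ disjoint couples of children, and
use $\theta=1$ for the child left over, if any. Adding up, the node
reaches a pair with first coordinate $k\alpha'=\alpha$ and second
coordinate at most $(k-2hk/15)\beta'=\kappa\beta'=\beta$.
\end{proof}

\subsection{Discussion of the exponent}

For the irreducible rules treated in \cite{KM}, the bound there that is
uniform over rules has $1-\rho$ exponentially small in $m$, while
Theorem \ref{thm:general} has $1-\rho$ of order $1/m^2$. That paper also
gives an exponent in terms of the diameter of a graph attached to the
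rule. For particular rules that exponent can be better than ours, and we
do not reprove it.

In the other direction, a scheme of \cite{KM} achieves the exponent
$1+\log_k(1-1/m)$ for sufficiently accurate binary signals. For such
signals and fixed $k$, the gap between $1$ and the optimal exponent is
therefore between $\Omega(1/m^2)$ and $O(1/m)$. We leave its exact order
open.

\end{document}
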